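# A Size-Free Algorithm for Thresholding Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Thresholding Monte Carlo Tree Search, a learner samples the leaves of a MAX/MIN tree to decide whether the root value reaches a threshold. Sampling in proportions $\boldsymbol w$ gathers evidence at some rate $\Gamma$, so about $\log(1/\delta)/\Gamma$ samples suffice as $\delta\to0$. At fixed $\delta$, the known guarantees also grow with the number of leaves. We remove this dependence. For every tree and every $\boldsymbol w$, we give a $\delta$-correct algorithm with expected sample complexity $(1+\eta)\log(1/\delta)/\Gamma+\mathrm{poly}(1/(\eta\Gamma))$, whatever the size, depth and branching. The proof rests on a second theorem: a game tree of any shape with MAX, MIN and chance nodes can be evaluated to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ and in the size of the tree left when the chance outcomes are fixed. If transpositions are counted only once in this size, exponentially many samples can be necessary.

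## 1 Introduction

Monte Carlo Tree Search (MCTS) is used on trees that are far too large to read (Kocsis and Szepesvári, 2006). Its fixed-confidence theory nevertheless pays for every leaf. The bounds of Teraoka et al. (2014) and Kaufmann and Koolen (2017) are sums over all leaves.

Nameki et al. (2026) introduced the thresholding version of the problem. They found recursions for its optimal allocation and its generalized likelihood ratio (GLR), and gave an asymptotically optimal Track-and-Stop algorithm. That algorithm starts by sampling every leaf, and its stopping threshold is at least linear in the number of leaves. Bounds that avoid such a dependence are known for finding one of many good arms, that is, at depth one (Katz-Samuels and Jamieson, 2020).

We show that on every tree, the asymptotic rate of every allocation is attained with a lower-order term that does not involve the tree (Theorem 5.4). No assumption relates a node to its descendants, and no optimum has to be unique.

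The starting point is that the GLR recursion alternates sums and minima. A normalized sum is an expectation, so the GLR is the value of a game with chance nodes. Once its chance outcomes are fixed, this game is small. It can, however, be deep and of arbitrary shape.

Published methods do not evaluate such games in polynomial time. Sparse sampling is exponential in the depth (Kearns et al., 2002). Multilevel estimators improve the dependence on $\varepsilon$ when the depth or the discount factor is fixed (Beck et al., 2023; Syed and Wang, 2023; Sun et al., 2026). For optimal stopping with horizon $H$, which is the one-player game on a single line, Chen and Goldberg (2018) obtain $\exp(O(\varepsilon^{-2}))H^{O(1/\varepsilon)}$. We give a **fully polynomial algorithm for two players and all tree shapes** (Theorem 5.2). Recursing naively on an algorithm for single lines would lose a polynomial factor each time the size halves. Our construction loses only a constant factor.

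A further consequence is that the distance to satisfying a read-once AND/OR formula can be estimated with $\mathrm{poly}(1/\varepsilon)$ queries. Fischer et al. (2012) obtained $\exp(\mathrm{poly}(1/\varepsilon))$ for estimation and a quasi-polynomial bound for testing.

We borrow multilevel differences (Giles, 2008), the subtraction of a martingale from stopping rewards (Rogers, 2002), and heavy paths (Sleator and Tarjan, 1983). The main additional step is a thinning rule that removes almost all decisions from a game while nearly preserving its value. Our exponents are large and not optimized, and we make no claim of practical speed.

## 2 Problem Setting

We follow Nameki et al. (2026). A known tree $\mathcal T$ has root $s_0$ and leaf set $\mathcal L(\mathcal T)$. An internal node $s$ has children $\mathcal C(s)$ and is labeled MAX or MIN. By contracting edges, we may assume that labels alternate and that internal nodes have at least two children.

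Sampling a leaf $\ell$ gives an independent Bernoulli reward with unknown mean $\mu_\ell\in[0,1]$. Let $V_s(\boldsymbol\mu)$ be the minimax value of $s$. Given $\theta\in(0,1)$, the answer is 'win' if $V_{s_0}(\boldsymbol\mu)\ge\theta$ and 'lose' otherwise.

**Definition 2.1 ($\delta$-correctness).** An algorithm is $\delta$-correct if, on every instance, it stops with a wrong answer with probability at most $\delta$. Its number of samples is denoted by $\tau_\delta$.

We also use a model in which randomness can occur anywhere in the tree.

**Definition 2.2 (Stochastic game tree).** Each node is a leaf with a payoff in $[0,1]$, a MAX or MIN node with finitely many children, or a chance node with an arbitrary distribution over children. Its value $V(s)$ is, respectively, the payoff, or the maximum, minimum or mean of the child values. Each node has a positive integer *size* $m(s)$ satisfying
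$$m(s)\ge1+\sum_{s'\in\mathcal C(s)}m(s')\quad\text{(MAX, MIN)},\qquad m(s)\ge1+m(s')\ \text{ for all }s'\in\mathcal C(s)\quad\text{(chance)}.$$
Called at a node already seen, a simulator returns its type and size, together with its payoff, its children, or a fresh random child.

For example, take any tree with $n$ nodes and insert a random event after every move. Payoffs and later events may depend on the whole history. The resulting game has size at most $2n$, even if it has infinitely many positions.

**Problem 2.3.** Evaluate a stochastic game tree to accuracy $\varepsilon$ at cost polynomial in $m(s_0)$ and $1/\varepsilon$.

*Accuracy* means root mean square error. *Cost* is the expected number of simulator calls and elementary operations on reals, including uniform random draws. All functions are assumed measurable. Splitting decision nodes at most doubles the size, so in the algorithm we assume that they are binary and that leaves have size one.

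## 3 Rate of an Allocation

Let $d$ be the Bernoulli Kullback–Leibler divergence, and let $\mathrm{Alt}(\boldsymbol\mu)$ be the set of mean vectors with the other answer. The *rate* of a probability vector $\boldsymbol w$ on the leaves is
$$\Gamma=\Gamma(\boldsymbol w,\boldsymbol\mu)=\inf_{\boldsymbol\mu'\in\mathrm{Alt}(\boldsymbol\mu)}\sum_{\ell\in\mathcal L(\mathcal T)}w_\ell\,d(\mu_\ell,\mu'_\ell).$$
One may think of $\boldsymbol w$ as the leaf distribution of a rollout policy. Every $\delta$-correct algorithm satisfies $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\ge1/\max_{\boldsymbol w}\Gamma(\boldsymbol w,\boldsymbol\mu)$ (Garivier and Kaufmann, 2016).

Put $d_+(x)=d(x,\theta)\mathbf 1\{x>\theta\}$.

**Recursive Formula 1 (Rate for 'win').**
$$\Gamma_s=\begin{cases}w_s\,d_+(\mu_s)&(s\text{ is a leaf}),\\ \sum_{s'\in\mathcal C(s)}\Gamma_{s'}&(s\text{ is MAX}),\\ \min_{s'\in\mathcal C(s)}\Gamma_{s'}&(s\text{ is MIN}).\end{cases}$$

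If the answer is 'win', then $\Gamma=\Gamma_{s_0}$. This is Theorem 4.1 of Nameki et al. (2026) with weights in place of counts. If the answer is 'lose', then $\Gamma_{s_0}=0$, and $\Gamma$ is given by the mirrored formula.

Let $w_s$ be the total weight of the leaves below $s$. Put $\gamma_s=\Gamma_s/w_s$, with $\gamma_s=0$ if $w_s=0$. Then $0\le\gamma_s\le B$, where $B=1+\log\frac1{\theta(1-\theta)}$.

**Lemma 3.1.** For every node $s$ and $\varepsilon\in(0,1)$, there is a stochastic game tree of size $O_\theta(\varepsilon^{-2})$ whose simulator uses at most one leaf sample per call. A known affine function of its value, with slope $O_\theta(\log(2/\varepsilon))$, is within $\varepsilon$ of $\gamma_s$.

The proof is in Appendix A.

## 4 Multilevel Thinning Algorithms

### 4.1 Main Line and Levels

Fix a stochastic game tree whose root has size $M\ge2$. Starting from the root, keep all outcomes of each chance node, and only the larger child $u^+$ of each decision node $u$. Stop at nodes of size at most $M/2$, which we call *terminal*. The result is the *main line*.

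A nonterminal decision node $u$ is an *offer*. Its owner may take the value $Z_u$ of the smaller child instead of continuing:
$$V(u)=\mathrm{opt}_u\big(Z_u,V(u^+)\big),\qquad \mathrm{opt}_u\in\{\max,\min\}.$$
Let $m_u\le M/2$ be the size of the smaller child. Every path of the main line has at most $M$ nodes and satisfies $\sum_u m_u\le M$. Terminal values and the values $Z_u$ are estimated by recursive calls.

A bounded function on the main line is *harmonic* if it equals the mean over children at every chance node. A *run* follows $u^+$ at offers and samples a child at chance nodes, until it reaches a terminal node. A *coin* is a randomized procedure that, called at an offer, either fires or does not. We use the same letter for a coin and its firing probability. All calls use fresh randomness.

*Level* $j$ has target accuracy $\lambda_j=8^{-j}$ and consists of three procedures:

- a *checkpoint* coin $h$;
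- an estimator $\hat G$ of $V$ at offers and terminal nodes, with mean $G$;
- an unbiased estimator $\hat W$ of the harmonic function $W$ that equals $G$ at terminal nodes and satisfies
$$W(u)=h(u)G(u)+(1-h(u))W(u^+).\tag{1}$$

For $j\le0$, all three are identically zero.

To build level $j+1$, put $p=\lambda_{j+1}/32=\lambda_j/256$, and let $D$ be the function $W$ of level $j$. Make every offer slightly worse for its owner: $\tilde Z_u=Z_u-p$ for MAX and $\tilde Z_u=Z_u+p$ for MIN.

A *sparse game* is a pair of coins $(\alpha,k)$. An offer is available only if $\alpha$ fires. After passing it, the game is cut with payoff $D(u^+)$ if $k$ fires. The value $U$ of this game is harmonic, equals $V$ at terminal nodes, and satisfies
$$C=(1-k)U(u^+)+kD(u^+),\qquad \psi=\mathrm{opt}_u(\tilde Z_u,C)-C,\qquad U(u)=C+\alpha\psi.\tag{2}$$
The full game $(1,0)$ has $\|U-V\|\le p$, where $\|\cdot\|$ is the supremum norm.

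### 4.2 Thinning Rule

An offer can be skipped if its owner will very probably receive the same offer again before the opponent can impose a worse one. We compare offers after subtracting $W$, which is a martingale between checkpoints.

The rule takes a sparse game $(\alpha',k')$, an integer $r$, and a level $(h,\hat G,\hat W)$ of accuracy $\lambda\ge\lambda_j$. Put $\zeta=\lambda/r$ and $\nu=\zeta r^{-16}$. An offer is *large* if $m_u>M/r$, and *small* otherwise.

To draw a *label* at a small offer $u$, compute an estimate $\hat z$ of $z=\tilde Z_u-W(u^+)$ to accuracy $\nu$. Round it to the nearest multiple $a$ of $\zeta$. The label is *moderate* if $|a|\le2\lambda$. Otherwise it is *strong* if its sign favors the owner, and *weak* if not.

A *look-ahead* from $(u,a)$ with cut coin $k^\circ$ first tosses $k^\circ$ at $u$, and is *interrupted* if it fires. Otherwise it follows a fresh run from $u^+$. It is interrupted at a terminal node or a large offer. At each small offer it performs the following steps, ending at the first outcome reached.

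1. Toss $h$. If it fires, the look-ahead is interrupted.
2. Toss $\alpha'$, and if it fires, draw a label $a'$. The look-ahead is *matched* if this offer has the same owner as $u$ and $a'=a$. It is *refuted* if this offer has the other owner and $a'$ is strictly worse than $a$ for the owner of $u$.
3. Toss $k^\circ$. If it fires, the look-ahead is interrupted.

The thinned game $(\alpha,k)$ is defined through four coins.

- The coin $g$ fires if the offer is small, $\alpha'$ fires, the label is moderate, and one look-ahead with cut coin $k'$ is refuted.
- The coin $k''$ tosses $g$ and $h$. If either fires, it fires with probability $r^{-5}$.
- The coin $k$ fires if $k'$ or $k''$ fires.
- The coin $\alpha$ fires if $\alpha'$ fires and the offer is *kept*. Large offers are kept. A small offer is kept if its label is strong, and dropped if it is weak. With a moderate label, it is dropped exactly when $8r$ independent look-aheads with cut coin $k$ are all matched.

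### 4.3 Checkpoint Rule

Let $r_0$ be a large absolute integer constant and let $n=r_0^8$. A fully thinned game $(\alpha,k)$ defines level $j+1$ as follows.

The estimator $\hat G'$ estimates $U$ to accuracy $p$. The coin $h'$ tosses $k$ 512 times and fires if any toss fires. It also tosses $\alpha$ once. If $\alpha$ fires, it computes an estimate $\hat\psi$ of $\psi$ to accuracy $p/n$ and fires with probability $\min(1,|\hat\psi|/p)$.

Propositions C.1–C.3 construct these estimators and $\hat W'$.

### 4.4 Algorithms

Put $r_i=r_0^{2^i}$, and let $I\ge1$ be the least integer with $r_I^8\ge M$.

**Algorithm 1 (Multilevel Thinning).**

1. Let $J$ be the least integer with $\lambda_J\le\varepsilon/2$.
2. For $j=0,\dots,J-1$, start from the full game. For $i=I-1,\dots,0$, thin it with parameter $r_i$ and level $j+1-2^i$. Then define level $j+1$ by the checkpoint rule.
3. Return the estimate $\hat W$ of level $J$ at the root.

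Step 2 only defines procedures. Samples are drawn when Step 3 calls them. The early thinning stages inspect many offers, but they use only coarse levels and small subtrees.

We now return to the tree $\mathcal T$. The next algorithm looks for a cheap proof of the answer and verifies it with fresh samples. Appendix D fixes the numbers of repetitions, including $N_i$.

**Algorithm 2 (Size-Free Thresholding MCTS).** The input is $\mathcal T,\theta,\boldsymbol w,\delta$ and $\eta\in(0,1]$. In stage $i=1,2,\dots$, put $\varepsilon=2^{-i}$, $\xi=\eta\varepsilon^2/(10^4B)$ and $L_i=\log(2^i/\delta)$. Make the following attempt for 'win', and its mirror image for 'lose'.

1. Start with $F=\{s_0\}$, and replace internal nodes $s\in F$ until none remains.
   - Replace a MIN node by all its children.
   - At a MAX node, draw a batch of children with probabilities $w_{s'}/w_s$. Estimate their $\gamma_{s'}$ within $\xi$ by Lemma 3.1 and Algorithm 1. Replace $s$ by the child with the largest estimate.
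   - Give up if $w_s=0$ or $|F|>16B/\varepsilon$.
2. For each $\ell\in F$, compute an estimate $\hat d_\ell$ within $\xi$ of $d_+(\mu_\ell)$. Give up unless all are positive and $\sum_{\ell\in F}1/\hat d_\ell\le4/\varepsilon$.
3. Draw $n_\ell=\lceil(1+\eta)L_i/\hat d_\ell\rceil+N_i$ fresh rewards from each $\ell\in F$, with mean $\hat\mu_\ell$. Return 'win' if $n_\ell\,d_+(\hat\mu_\ell)\ge L_i$ for all $\ell\in F$.

## 5 Analysis

### 5.1 Upper Bound of Evaluation Cost

Write $\Delta X(u)=X(u)-X(u^+)$ and $[f]_\lambda=\min(1,|f|/\lambda)$. Functions defined only on offers are extended by zero. Let $\pi_h(u)$ be the cost of tossing the coin $h$ at $u$.

A run $(u_t)$ may be accompanied by coin tosses, those at $u_t$ being revealed at time $t+1$. For a stopping time $\rho$ no later than the end of the run, put $\langle f\rangle=\mathbb E\sum_{t<\rho}f(u_t)$. We write
$$f\preceq_A g\quad\text{if}\quad\langle f\rangle\le A\,(1+\langle g\rangle)\ \text{ for every starting node and every }\rho.$$
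If a run stops at the latest just after the first firing of a coin $h$, then $\langle h\rangle\le1$.

With $A=2^{16}$, we maintain four properties of each level of accuracy $\lambda=\lambda_j$.

- **(L1)** $\mathbb E(\hat G-V)^2\le\lambda^2$, $\|W-V\|\le\lambda$ and $\operatorname{Var}\hat W\le\lambda^2$.
- **(L2)** $h\preceq_A[\Delta X]_\lambda$ for every harmonic $X$ with $\|X-V\|\le\lambda/64$.
- **(L3)** $(1-h)(\Delta V)^2\le A\lambda^2$.
- **(L4)** $\hat G$ and $\hat W$ cost at most $K_j$, and $\pi_h\preceq_{K_j}h$, where $K_j\ge M$.

They hold for $j\le0$ with $K_j=O(M)$.

We argue by induction on $M$. Assume that nodes of size at most $m\le M/2$ can be evaluated to accuracy $x\le1$ at cost $Q(m,x)=(2m)^bx^{-c}$. The constants $b$ and $c$ are chosen last.

**Lemma 5.1 (Thinning).** In Section 4.2, let $r\ge r_0$ and $\zeta\le p/100$, and let the level used satisfy (L1)–(L4) with cost $K$. Suppose that
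$$\|U'-V\|\le2p,\qquad \alpha'\preceq_{r^{16}}k',\qquad \pi_{\alpha'}+\pi_{k'}\preceq_{T'}k'.$$
Then the following hold for an absolute constant $c_1$.

- (a) $\|U-U'\|\le11\zeta$.
- (b) $\alpha\preceq_{r^8}k$, $\ h\le r^5k$, and $k'\le k\le k'+r^{-5}$.
- (c) $k-k'\preceq_{1/r}k'+[\Delta X]_p$ for every harmonic $X$ with $\|X-V\|\le p/2$.
- (d) $0\le(\alpha'-\alpha)(\Delta V)^2\le192\lambda\zeta$ wherever $|\Delta V|\ge514p$.
- (e) $\pi_\alpha+\pi_k\preceq_Tk$, where $T=r^{c_1}\big(T'+K+Q(M/r,\lambda_{j+1}r^{-18})\big)$.

**Theorem 5.2.** There are absolute constants $b,c$ such that Algorithm 1 evaluates every stochastic game tree of size $M$ to accuracy $\varepsilon\in(0,1]$ at cost $O(M^b\varepsilon^{-c})$.

The proofs are in Appendices B and C.

**Corollary 5.3.** For all $\mathcal T$, $\boldsymbol w$ and $\boldsymbol\mu$, the rate $\Gamma$ can be estimated to accuracy $\varepsilon$ with $O_\theta(\varepsilon^{-O(1)})$ expected samples. The relative Hamming distance from an input to the satisfying inputs of a read-once AND/OR formula can be estimated with $O(\varepsilon^{-O(1)})$ expected queries.

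The first claim is Lemma 3.1 and Theorem 5.2, applied to both answers. For the second, take the values of the literals as means, $\theta=1/2$, and uniform $\boldsymbol w$. The rate for 'lose' is then the distance multiplied by $\log2$.

### 5.2 Upper Bound of Expected Sample Complexity

**Theorem 5.4.** Algorithm 2 is $\delta$-correct. There is an absolute constant $c_2$ such that, for every tree, every $\boldsymbol w$, every $\delta\in(0,1)$ and every $\boldsymbol\mu$ with $\Gamma=\Gamma(\boldsymbol w,\boldsymbol\mu)>0$,
$$\mathbb E[\tau_\delta]\le(1+8\eta)\,\frac{\log(1/\delta)}{\Gamma}+O_\theta\big((\eta\Gamma)^{-c_2}\big).$$

The proof is in Appendix D. The algorithm does not know $\Gamma$.

When $\boldsymbol w$ is optimal, the first term matches the lower bound of Section 3 up to the factor $1+8\eta$. No size-free bound can depend on the optimal rate alone. Indeed, take a MAX node with one leaf of mean $1$ hidden among leaves of mean $0$. Its optimal rate is $\log(1/\theta)$, but it needs $\Omega(|\mathcal L(\mathcal T)|)$ samples in the worst case.

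### 5.3 Lower Bound with Transpositions

The size $m$ counts a position once for each sequence of moves leading to it. Theorem 5.2 becomes false if such copies are counted only once.

**Theorem 5.5.** For every $N$ there are a directed acyclic graph with $O(N^4)$ vertices and a family of one-player games with the following properties. A position consists of a vertex and the list of chance outcomes so far. Every game has value $1$ or at most $1/3$. Every $\frac14$-correct algorithm for $\theta=2/3$ makes at least $2^{N-1}$ expected simulator calls on some game of the family.

The proof, in Appendix E, combines the sum-check protocol (Lund et al., 1992) with an argument of Juma et al. (2009) and Aaronson and Wigderson (2009).

## 6 Good Action Identification Problem

Suppose that the root is MAX. The task is now to return a child of value at least $\theta$, or to report that there is none.

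**Theorem 6.1.**

1. On $\mathcal T$, this problem has a $\delta$-correct algorithm satisfying the bound of Theorem 5.4.
2. On a stochastic game tree of size $M$ with unknown gap $\varepsilon=|V(s_0)-\theta|>0$, both thresholding and good action identification have $\delta$-correct algorithms of cost $(2M/\varepsilon)^{O(1)}\log(2/\delta)$.

The proof is in Appendix F.

## References

- S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
- C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
- Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
- E. Fischer, Y. Goldhirsh and O. Lachish. Testing formula satisfaction. arXiv:1204.3413, 2012.
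- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- A. Juma, V. Kabanets, C. Rackoff and A. Shpilka. The black-box query complexity of polynomial summation. *Computational Complexity*, 2009.
- J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.
- E. Kaufmann and W. M. Koolen. Monte-Carlo tree search by best arm identification. *NeurIPS*, 2017.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.
- C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
- S. Nameki, A. Nakamura, J. Komiyama and K. Tabata. An efficient algorithm for thresholding Monte Carlo tree search. arXiv:2601.22600, 2026.
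- L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 2002.
- D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.
- Y. Sun, G. Wang and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.
- Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
- K. Teraoka, K. Hatano and E. Takimoto. Efficient sampling method for Monte Carlo tree search problem. *IEICE Trans. Inf. Syst.*, 2014.

## A Proof of Lemma 3.1 (The Rate as a Game)

Assume $w_s>0$, and let $\epsilon$ be a sufficiently small multiple of $\varepsilon^2$, depending on $\theta$. Taylor's formula gives
$$d_+(x)=\int_\theta^1\frac{(x-t)_+}{t(1-t)}\,dt.$$
Ending the integral at $1-\epsilon$ changes $d_+$, and hence $\gamma_s$, by at most $\epsilon/\theta$. Put $R=\int_\theta^{1-\epsilon}\frac{dt}{t(1-t)}\le\log\frac1{\theta\epsilon}$.

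The positions are pairs $(v,\beta)$ of a node and a scale, starting from $(s,1)$.

- If $v$ is MAX, chance moves to $(v',\beta)$ with probability $w_{v'}/w_v$.
- If $v$ is MIN, MIN chooses among the positions $(v',\beta w_{v'}/w_v)$.
- If $v$ is a leaf, chance draws $t\in[\theta,1-\epsilon]$ with density $1/(Rt(1-t))$. MAX then takes either $0$ or $\beta(Y-t)$, where $Y$ is a reward of $v$ drawn after the choice.

With the truncated integral, $(v,\beta)$ has value $\beta\gamma_v/R\in[0,\beta]$. Replace by payoff $0$ every MIN position that has a child of scale below $\epsilon$. This changes the root value by at most $\epsilon$.

Give $(v,\beta)$ size $8\lfloor\beta/\epsilon\rfloor-2$ if $v$ is MAX, and $8\lfloor\beta/\epsilon\rfloor-3$ otherwise. These sizes are valid because the leaf gadget needs size five, labels alternate, and a MIN position has at least two children whose scales sum to its own.

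Finally, map the payoffs affinely from $[-1,1]$ to $[0,1]$. The slope is $2R$, and the total error is at most $R\epsilon+\epsilon/\theta\le\varepsilon$. ∎

## B Proof of Lemma 5.1 (Thinning)

Here $O(\cdot)$ hides absolute constants, and $r_0$ is large compared with them. We argue from the side of MAX. Negating all values gives the statements for MIN. Single primes refer to the game $(\alpha',k')$.

Recall that $\|D-V\|\le256p\le\lambda$. Equation (1) gives $(1-h)\Delta W=h(G-W)$, so
$$(1-h)|\Delta W|\le2\lambda h.\tag{3}$$
Call a label *wrong* if it differs from $z$ by more than $\zeta$. By Chebyshev's inequality, this has probability at most $r^{-16}$. A *class* is a pair of an owner and a moderate label. There are $O(r)$ classes.

We first count refutations. We then bound the effect of the new cuts, and finally the effect of dropping offers.

**Proposition B.1.** Let $X$ be harmonic with $\|X-V\|\le\lambda/64$. Call an offer *tight* if $\tilde Z_u>X(u^+)-\zeta$ for MAX, or $\tilde Z_u<X(u^+)+\zeta$ for MIN. Put $v_X=\alpha'\mathbf 1\{\text{tight}\}$. Then
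$$g+h\preceq_{O(r^2)}k'+v_X+[\Delta X]_\lambda.$$

*Proof.* Continue the run beyond $\rho$ to its end. Attach fresh tosses of $h,\alpha',k'$ to its offers, and fresh labels to its small offers. The coin $g$ at time $t$ can then be evaluated by reading its look-ahead off the run itself. Hence $\langle g\rangle$ is the expected number of refuted times before $\rho$.

Fix the class $(\text{MAX},a)$, with refuted times $t_1<t_2<\dots<\rho$. The time $t_i'$ that refutes $t_i$ precedes $t_{i+1}$, because at $t_{i+1}$ the look-ahead would be matched or interrupted. So the intervals $[t_i,t_i']$ are disjoint, and all but the last end before $\rho$.

Call a time *exceptional* if $\alpha'$ fires and either the offer is tight or its label is wrong. The expected number of exceptional times before $\rho$ is at most
$$\langle v_X\rangle+r^{-16}\langle\alpha'\rangle\le\langle v_X\rangle+1+\langle k'\rangle.$$

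Let $Y=X-W$, so that $\|Y\|\le2\lambda$. If neither $t_i$ nor $t_i'$ is exceptional, then $Y(u_{t_i+1})\ge a$ and $Y(u_{t_i'+1})\le a-\zeta$. This is a downcrossing of $[a-\zeta,a]$.

Let $N$ be the number of downcrossings completed by time $\rho$. As in Doob's inequality, sum $Y(u_t)-Y(u_{t+1})$ over the times $t<\rho$ at which a downcrossing is in progress. The sum is at least $\zeta N-4\lambda$, and its mean is at most $\langle|\Delta Y|\rangle$. By (3),
$$|\Delta Y|\le\min(4\lambda,|\Delta X|)+\min(4\lambda,|\Delta W|)\le4\lambda[\Delta X]_\lambda+8\lambda h.$$
Thus $\mathbb EN=O(r)(1+\langle[\Delta X]_\lambda\rangle+\langle h\rangle)$. Sum over the classes and apply (L2). ∎

**Proposition B.2.** The value $U''$ of the game $(\alpha',k)$ satisfies $\|U''-U'\|\le5\zeta$.

*Proof.* Let $e=(U''-U')_+$. Since $1-k=(1-k')(1-k'')$ and $\|D-U'\|\le2\lambda$,
$$C''-C'\le E:=(1-k')e(u^+)+2\lambda k''.$$
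Call an offer *final* if it is MAX with $\psi'>E$, or MIN with $\tilde Z_u<C'+4\zeta$. The difference $\mathrm{opt}_u(\tilde Z_u,C'')-\mathrm{opt}_u(\tilde Z_u,C')$ is at most $4\zeta$ at final offers. At other offers it is at most $E-|\psi'|$, which is nonnegative.

Put $\varphi=\alpha'\mathbf 1\{\text{final}\}$ and $\chi=\alpha'|\psi'|\mathbf 1\{\text{not final}\}$. Then
$$e(u)\le4\zeta\varphi+(1-\varphi)(1-k')e(u^+)+2\lambda k''-\chi.$$
The function $e$ vanishes at terminal nodes and is at most its mean over children at chance nodes. Stop a run just after the first firing of $\varphi$ or $k'$. Then $\langle\varphi\rangle,\langle k'\rangle\le1$, and
$$e(u_0)\le4\zeta+2\lambda\langle k''\rangle-\langle\chi\rangle.\tag{4}$$

We apply Proposition B.1 to $X=U'+2\zeta$, which is within $3p\le\lambda/64$ of $V$.

If $k'<1/(4r)$, then $|C'-U'(u^+)|\le\zeta/2$. In that case a tight MIN offer is final, and a tight MAX offer has $\psi'>\zeta/2$. So at every offer,
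$$v_X\le4rk'+\varphi+2r\chi/\lambda.$$

Next, $(1-\alpha')|\psi'|=|\mathrm{opt}_u(\tilde Z_u,C')-U'(u)|\le2\lambda$. Treating $\alpha'\le\frac12$ and $\alpha'>\frac12$ separately gives $[\alpha'\psi']_\lambda\le4\alpha'$. Since $\Delta X=\alpha'\psi'+k'(D-U')(u^+)$,
$$[\Delta X]_\lambda\le4\varphi+\chi/\lambda+2k'.$$

As $k''\le r^{-5}(g+h)$, Proposition B.1 yields
$$2\lambda\langle k''\rangle\le O(r^{-2})(\lambda+\langle\chi\rangle)\le\zeta+\langle\chi\rangle.$$
By (4), $e\le5\zeta$. ∎

Let $\sigma(u)$ be the probability that $u$ is kept, so that $\alpha=\alpha'\sigma$.

**Proposition B.3.** We have $\|U-U''\|\le6\zeta$, and $(1-\sigma)|\psi|\le6\zeta$ at every offer.

*Proof.* For a moderate $a$, let $P_a(s)$ be the probability that a MAX look-ahead with label $a$ and cut coin $k$, on arriving at $s$, ends unmatched. Let $N$ be harmonic and zero at terminal nodes, with $N(u)=\alpha'+(1-k)N(u^+)$. Since $\alpha'\preceq_{r^{16}}k'\le k$, we have $\nu N\le2\zeta$.

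Put $y=U-W$. By induction on the size of $s$, we prove both claims together with
$$y(s)\ge a-2\zeta-\nu N(s)-8\lambda P_a(s)\qquad\text{for all moderate }a,\tag{5}$$
and with the mirror image of (5). Wherever $|U-U''|\le6\zeta$, we have $|U-V|\le3p$ and $|y|\le2\lambda$. So the claims hold at terminal nodes, where $P_a=1$. They pass through chance nodes by averaging.

At an offer $u$, define
$$x=C-W(u^+),\qquad q=k+(1-k)P_a(u^+),\qquad a_0=a-2\zeta-\nu(1-k)N(u^+).$$
Since $x=(1-k)y(u^+)+k(D-W)(u^+)$, the induction hypothesis gives
$$|x|\le2\lambda,\qquad x\ge a_0-8\lambda q.\tag{6}$$
A small MAX offer with label $a$ is kept with probability $\sigma_a=1-(1-q)^{8r}\ge8rq(1-q)^{8r}$. Hence
$$8\lambda q\,(1-\sigma_a)\le\zeta\sigma_a.\tag{7}$$

*The bound on $(1-\sigma)|\psi|$.* Large offers have $\sigma=1$. At a small MAX offer, $\psi=(z-x)_+$, and for the label $a$ that is drawn,
$$z-x\le|\hat z-z|+\zeta/2+(a-x).$$
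Strong labels are kept. Weak labels have $a-x<0$. Moderate labels have $a-x\le4\zeta+8\lambda q$ by (6). Averaging and using (7) gives $(1-\sigma)\psi\le\nu+\zeta/2+5\zeta\le6\zeta$.

*The bound on $U''-U$.* By induction, $|C''-C|\le6\zeta$. It therefore suffices to show
$$\mathrm{opt}_u(\tilde Z_u,C'')-(C+\sigma\psi)\le6\zeta.$$
For MIN, this holds because $C+\sigma\psi\ge\min(\tilde Z_u,C)$. For MAX, the left side is at most $\max\{C''-C,(1-\sigma)\psi\}$.

*Inequality (5).* If $P_a(u)\ge\frac12$, it follows from $y\ge-2\lambda$. So assume that $u$ is small and $h<\frac12$. By (1),
$$y(u)=h\,\big(U(u)-G(u)\big)+(1-h)\big(U(u)-W(u^+)\big).$$
The first bracket is at least $-2\lambda\ge a_0-8\lambda$. The second is the mean of a variable that equals $\mathrm{opt}_u(z,x)$ if $\alpha$ fires, and $x$ otherwise.

Condition on the toss of $\alpha'$ and on $\hat z$. Let $\epsilon=|\hat z-z|$ if $\alpha'$ fires, and $\epsilon=0$ otherwise. There are three cases.

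- *The label matches $a$.* Then $z\ge a_0+\zeta-\epsilon$. By (6) and (7), the conditional mean is at least $\sigma_az+(1-\sigma_a)x\ge a_0-\epsilon$.
- *The label refutes $a$.* Then $u$ is MIN, and $z\ge V(u)-W(u^+)\ge-3\lambda$ by (3). The variable is at least $-3\lambda\ge a_0-8\lambda$.
- *Neither happens.* The variable is at least $x$, unless $u$ is a MIN offer with label at least $a$, in which case $z\ge a_0-\epsilon$. By (6), the variable is at least $a_0-8\lambda q-\epsilon$.

In these three cases, the look-ahead ends unmatched with probability $0$, $1$ and $q$, respectively. Since $\mathbb E\epsilon\le\nu\alpha'$, we get $y(u)\ge a_0-\nu\alpha'-8\lambda P_a(u)$, which is (5). ∎

*Proof of Lemma 5.1.* Part (a) follows from Propositions B.2 and B.3.

(b) The pointwise bounds, and also $g\le r^5k$, hold by construction. Let $f$ be the probability that the offer is small, $\alpha'$ fires, the label is moderate, and one look-ahead with cut coin $k$ is interrupted.

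A strong label that is not wrong has $z\ge2\lambda$. Then $\Delta W\ge\lambda$, and $h\ge\frac13$ by (3). Refutation is no more likely with cut coin $k$ than with $k'$. Therefore
$$\alpha\le\mathbf 1\{\text{large}\}+3h+r^{-16}\alpha'+8r(g+f).$$
A path contains at most $r$ large offers. To bound $f$, read the look-aheads off the run as in Proposition B.1. Two consecutive interrupted times $t<t'$ of one class enclose a firing of $k$ in $[t,t')$, a firing of $h$ in $(t,t']$, or a large offer. Hence $\langle f\rangle=O(r)(r+\langle k\rangle+\langle h\rangle)$. It follows that $\alpha\preceq_{O(r^7)}k$.

(c) At a tight MAX offer, $X(u)\ge Z_u-p/2>X(u^+)+p/2-\zeta$. So $v_X\le4[\Delta X]_p$. Apply Proposition B.1, using $k-k'\le r^{-5}(g+h)$ and $[\Delta X]_\lambda\le[\Delta X]_p$.

(d) Consider a small MAX offer with $\Delta V\ge514p$, and let $x=C-W(u^+)$. Since $|C-V(u^+)|\le256p$, we have $\Delta V\le2\psi=2(z-x)$.

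If $z\le6\lambda$, then $\psi\le8\lambda$, and Proposition B.3 gives $(1-\sigma)(\Delta V)^2\le192\lambda\zeta$. If $z>6\lambda$, dropping the offer requires $\hat z\le z/2$, which has probability at most $4\nu^2/z^2$. As $\Delta V\le4z$, the product is at most $64\nu^2$.

(e) Put $S=T'+K+Q(M/r,\lambda_{j+1}r^{-18})$. A label needs one recursive call and $4r^{34}$ calls to $\hat W$, so it costs $r^{O(1)}S$.

A look-ahead with cut coin $k'$ has $\langle h\rangle,\langle k'\rangle\le1$ and $\langle\alpha'\rangle\le2r^{16}$. It therefore costs $r^{O(1)}S$. Hence
$$\pi_k\le\pi_{k'}+\pi_{\alpha'}+\pi_h+O(1)+r^{O(1)}S\alpha'.$$
Since $k'\le k$, $h\le r^5k$ and $K\ge M$, this gives $\pi_k\preceq_{r^{O(1)}S}k$. Consequently, a look-ahead with cut coin $k$ also costs $r^{O(1)}S$. The bound for $\pi_\alpha\le\pi_{\alpha'}+O(1)+r^{O(1)}S\alpha'$ follows in the same way. ∎

## C Proof of Theorem 5.2 (Evaluation of Stochastic Game Trees)

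Assume (L1)–(L4) for all levels up to $j$. Stage $i$ of the construction of level $j+1$ has
$$\zeta=32p\,(8/r_0)^{2^i},\qquad \lambda\zeta=(32p)^2(64/r_0)^{2^i}.$$
Fix $r_0$ large enough for Appendix B and such that, over all stages,
$$\sum\zeta\le\frac p{100},\qquad \sum192\lambda\zeta\le p^2,\qquad \sum r_i^{-5}\le\frac1{256},\qquad \prod\Big(1+\frac1{r_i}\Big)\le2.$$

The full game has $\alpha\preceq_M0$ and cost parameter $O(M)$. Since $r_{i+1}^8=r_i^{16}$, Lemma 5.1 applies at every stage.

From now on, $(h,\hat G,\hat W)$ is level $j$, so that $\lambda=256p$ and $D=W$. The final game $(\alpha,k)$ satisfies
$$\|U-V\|\le2p,\quad k\le\tfrac1{256},\quad \alpha\preceq_nk,\quad h\le nk,\quad(1-\alpha)(\Delta V)^2\le(514p)^2.\tag{8}$$
By Lemma 5.1(c), stage $i$ multiplies $1+\langle k\rangle+\langle[\Delta X]_p\rangle$ by at most $1+1/r_i$. Hence
$$k\preceq_1[\Delta X]_p\quad\text{for every harmonic }X\text{ with }\|X-V\|\le p/2.\tag{9}$$
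Since $r_0r_1\cdots r_i\le r_i^2$, Lemma 5.1(e) gives $\pi_\alpha+\pi_k\preceq_Tk$ with
$$T=O(1)\sum_{i<I}r_i^{2c_1}\Big(K_{j+1-2^i}+Q\big(M/r_i,\lambda_{j+1}r_i^{-18}\big)\Big).\tag{10}$$

Below, hidden constants may depend on $r_0$, but not on $b$, $c$, $M$ or $j$. Put $S=T+K_j+Q(M/2,\lambda_{j+1}/c_0)$, where $c_0$ is a sufficiently large constant of the same kind.

**Proposition C.1.** Let $\beta$ and $k^\circ$ be coins. Let $\hat f$ be an estimator at offers and terminal nodes, with mean $f$, cost $O(S)$ and $\mathbb E(\hat f-V)^2=O(\lambda^2)$. Let $F$ be harmonic, equal to $f$ at terminal nodes, with
$$F(u)=\beta f(u)+(1-\beta)\big((1-k^\circ)F(u^+)+k^\circ W(u^+)\big).$$
Suppose that
$$\|F-W\|=O(\lambda),\quad(1-\beta)(\Delta V)^2=O(\lambda^2),\quad h\le n(\beta+k^\circ),\quad\pi_\beta+\pi_{k^\circ}\preceq_{O(S)}\beta+k^\circ.$$
Then $F$ has an unbiased estimator with variance $O(\lambda^2)$ and cost $O(S)$.

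*Proof.* Follow a run, tossing $\beta$, $k^\circ$ and $h$ independently at each offer. Stop just after $\beta$ or $k^\circ$ fires. With $\mathbf 1_\beta$ and $\mathbf 1_h$ the firing indicators, record
$$\xi=\mathbf 1_\beta\hat f(u)-\mathbf 1_h\hat G(u)-(\mathbf 1_\beta-\mathbf 1_h)\hat W(u^+).$$
If a terminal node is reached without stopping, record $\hat f-\hat G$.

The function $y=F-W$ satisfies $y(u)=\mathbb E\xi+(1-\beta)(1-k^\circ)y(u^+)$. So the sum of the records has mean $y(u_0)$.

Write
$$\xi=\mathbf 1_\beta(\hat f-V)(u)-\mathbf 1_h(\hat G-V)(u)+(\mathbf 1_\beta-\mathbf 1_h)\big(\Delta V+(V-\hat W)(u^+)\big).$$
By (L3) and the hypothesis, $\big(\beta(1-h)+h(1-\beta)\big)(\Delta V)^2=O(\lambda^2)(\beta+h)$. Hence $\mathbb E\xi^2=O(\lambda^2)(\beta+h)$. Since $\xi=0$ unless $\beta$ or $h$ fires, also $\mathbb E|\xi|=O(\lambda)(\beta+h)$.

Given the past, the sum of the later records has mean at most $\|y\|$ in absolute value. Therefore
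$$\mathbb E\Big(\sum_t\xi_t\Big)^2\le\mathbb E\sum_t\big(\xi_t^2+2\|y\|\,|\xi_t|\big)=O(\lambda^2)(1+\langle\beta+h\rangle)=O(\lambda^2).$$
The expected number of estimator calls is $O(1)$, and the tosses cost $O(S)$. Adding an independent $\hat W(u_0)$ gives the estimator. ∎

**Proposition C.2.** Both $U$ and $\psi$ can be estimated to accuracy $p/n$ at cost $O(S)$.

*Proof.* Let $U_0=W$, and put $C_t=(1-k)U_t(u^+)+kW(u^+)$. For $t\ge1$, let $U_t$ be harmonic, equal to $V$ at terminal nodes, with
$$U_t(u)=\alpha\,\mathrm{opt}_u(\tilde Z_u,C_{t-1})+(1-\alpha)C_t.$$
Comparing with (2), $|U_t-U|$ is at most $2\lambda$ times the probability that $\alpha$ fires $t$ times before $k$ fires. By (8) and Markov's inequality, this is at most $2\lambda\min(1,2n/t)$. So a constant $t$ suffices.

We show by induction on $t$ that $U_t$ can be estimated to any given constant fraction of $\lambda$ at cost $O(S)$. For $t=0$, average copies of $\hat W$.

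Given the claim for $t-1$, estimate $C_{t-1}$ by repeatedly tossing $k$, estimating the corresponding term, and averaging. One toss costs at most $2T$. Let $\hat f$ be $\mathrm{opt}_u$ of the estimates of $\tilde Z_u$ and $C_{t-1}$ at offers, and a recursive estimate of $V$ at terminal nodes.

Proposition C.1 applies with $(\beta,k^\circ)=(\alpha,k)$, by (8). Its function $F$ differs from $U_t$ by at most the largest bias of $\hat f$. Averaging $O(1)$ copies completes the induction. Only finitely many accuracies are used, and $c_0$ is chosen to cover them.

Estimates of $C$ and $\psi$ follow from (2) in the same way. ∎

**Proposition C.3.** Level $j+1$ satisfies (L1)–(L4), with $K_{j+1}=O(S)$.

*Proof.* The checkpoint rule gives
$$h'\ge1-(1-k)^{512}\ge k,\qquad \alpha[\psi]_p-\frac\alpha n\le h'\le512k+\alpha[\psi]_p+\frac\alpha n.\tag{11}$$
By Chebyshev's inequality,
$$1-h'\le1-\alpha+4p^2/\psi^2\qquad\text{if }|\psi|\ge2p.\tag{12}$$
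Since $k\le1/256$, we have $|C-V(u^+)|\le3p$. Hence $|\psi-\Delta V|\le6p$ and $(1-\alpha)|\psi|\le5p$. Also, by (2),
$$|\Delta U-\alpha\psi|=k\,|(W-U)(u^+)|\le512pk.\tag{13}$$

*Accuracy.* The estimator $\hat G'$ has accuracy $3p\le\lambda_{j+1}$ for $V$. By (12), $(1-h')|\psi|\le7p$. By (11), $512k(1-h')\le h'$. So (11) and (13) give
$$(1-h')|\Delta U|\le7p\,\alpha[\psi]_p+ph'\le8ph'+7p\,\alpha/n.$$
Now
$$(W'-U)(u)=h'(G'-U)(u)+(1-h')\big((W'-U)(u^+)-\Delta U\big).$$
Stop a run just after $h'$ fires, so that $\langle h'\rangle\le1$ and $\langle\alpha\rangle\le2n$. We obtain $\|W'-U\|\le p+8p+14p$. Hence $\|W'-V\|\le25p\le\lambda_{j+1}$.

*(L2).* Let $\|X-V\|\le\lambda_{j+1}/64=p/2$, and put $e=U-X$, so that $\|e\|\le3p$. If $\psi>0$, then $U(u)\le\tilde Z_u\le V(u)-p$, so $e(u)<0$. Likewise, $\psi<0$ implies $e(u)>0$. With (13), this gives
$$|e(u^+)|-|e(u)|\ge\alpha|\psi|-512pk-|\Delta X|.$$
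The left side is also at least $-3p$. Using the displayed bound when $|\Delta X|\le p$ and the bound $-3p$ otherwise,
$$p\,\alpha[\psi]_p\le|e(u^+)|-|e(u)|+512pk+4p[\Delta X]_p.$$
At chance nodes, $|e|$ does not decrease in mean. Put $\Xi=\langle[\Delta X]_p\rangle$. Summing along a run gives $\langle\alpha[\psi]_p\rangle\le3+512\langle k\rangle+4\Xi$. By (8), (9) and (11),
$$\langle h'\rangle\le1025\langle k\rangle+4+4\Xi\le1029(1+\Xi)\le2^{16}\big(1+\langle[\Delta X]_{\lambda_{j+1}}\rangle\big).$$
The constant $A$ is thus restored, independently of $r_0$.

*(L3).* This is trivial if $|\Delta V|<12p$. Otherwise $|\psi|\ge|\Delta V|/2$, and (8) and (12) give $(1-h')(\Delta V)^2\le(514^2+16)p^2\le A\lambda_{j+1}^2$.

*Cost and $\hat W'$.* By Proposition C.2, $\hat G'$ costs $O(S)$, and $\pi_{h'}\le512\pi_k+\pi_\alpha+O(1)+O(S)\alpha$. Since $k\le h'$, this gives $\pi_{h'}\preceq_{O(S)}h'$. Apply Proposition C.1 with $(\beta,k^\circ,\hat f)=(h',0,\hat G')$, and average $O(1)$ copies to obtain $\hat W'$. ∎

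*Proof of Theorem 5.2.* We prove the bound $(2M)^b\varepsilon^{-c}$ for binary trees. The case $M=1$ is trivial. By (10) and Proposition C.3, there is a constant $c_3$, independent of $b$ and $c$, such that
$$K_{j+1}\le c_3\sum_{i<I}r_i^{2c_1}\Big(K_{j+1-2^i}+Q\big(M/r_i,\lambda_{j+1}r_i^{-18}\big)\Big)+c_3\,Q\big(M/2,\lambda_{j+1}/c_0\big).$$

First choose $c$ so that $c_3\sum_{i\ge0}(r_0^{2c_1}8^{-c})^{2^i}\le\frac12$. Put $K^*=\max_{1\le j\le J}K_j\lambda_j^c$, and multiply the recursion by $\lambda_{j+1}^c$.

The terms from positive levels contribute at most $K^*/2$. The terms from the other levels contribute $O(M^{2c_1+1})$, because $r_{I-1}\le\max(r_0,M)$. Hence
$$K^*\le O(M^{2c_1+1})+2c_3(2M)^b\Big(\sum_{i\ge0}r_i^{2c_1+18c-b}+2^{-b}c_0^c\Big).$$
Now choose $b$ so large that the right side is at most $16^{-c}(2M)^b$ for all $M\ge2$.

Since $\varepsilon/16<\lambda_J\le\varepsilon/2$, the output costs at most $(2M)^b\varepsilon^{-c}$. By (L1), its mean square error is at most $2\lambda_J^2\le\varepsilon^2$. This closes the induction on $M$. ∎

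## D Proof of Theorem 5.4 (Expected Sample Complexity)

*Correctness.* A set $F$ that reaches Step 3 consists of the leaves of a complete strategy for MAX. If the answer is 'lose', some $\ell\in F$ has $\mu_\ell<\theta$. By Chernoff's bound, this leaf passes its test with probability at most $e^{-L_i}=2^{-i}\delta$. The other case is symmetric, with a leaf satisfying $\mu_\ell\ge\theta$. Summing over $i$ proves $\delta$-correctness.

*Good stages.* Each MIN replacement enlarges $F$. Each MAX replacement produces a leaf or a MIN node. So an attempt makes at most $32B/\varepsilon$ MAX replacements.

At a MAX node, $\gamma_s$ is the mean of $\gamma_{s'}\in[0,B]$ over a drawn child $s'$. Hence a drawn child has $\gamma_{s'}\ge\gamma_s-\xi$ with probability at least $\xi/B$. Call a stage *good* if every batch contains such a child and all estimates, including $d_+(\hat\mu_\ell)$ in Step 3, have error at most $\xi$.

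The function $d_+$ is Hölder continuous with exponent $\frac12$, because its derivative is square integrable. We use Hoeffding's inequality for the leaves, and medians of the estimates from Lemma 3.1 and Theorem 5.2 for the $\gamma_{s'}$. The batch sizes, repetitions and $N_i$ can then be chosen so that:

- stage $i$ is bad with probability at most $\beta_i=\eta\,2^{-(c_2+2)i}/(16B)$;
- its expected number of samples, apart from the terms $(1+\eta)\log(1/\delta)/\hat d_\ell$, is $O_\theta((2^i/\eta)^{c_2})$.

A single absolute constant $c_2$ serves in both statements, since the cost depends only logarithmically on $1/\beta_i$. Call the excluded terms the *verification cost*. It is at most $16\cdot2^i\log(1/\delta)$ in stage $i$.

*The search.* Assume that the answer is 'win', and consider a good stage. The attempt for 'lose' gives up by Step 2, since a completed set $F$ has a leaf with $\hat d_\ell\le\xi$.

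For the attempt for 'win', suppose that $\Gamma\ge\varepsilon/8$. Let $\Phi=\sum_{s\in F}1/\gamma_s$, which is initially $1/\Gamma$. A MIN replacement does not increase $\Phi$, because $\sum_{s'}w_{s'}/\Gamma_{s'}\le w_s/\Gamma_s$.

While $\Phi\le2/\Gamma$, we have $|F|\le B\Phi\le16B/\varepsilon$, and $\gamma_s\ge\Gamma/2\ge\varepsilon/16$ on $F$. A MAX replacement chooses a child with $\gamma_{s'}\ge\gamma_s-3\xi$. It therefore increases $\Phi$ by at most $6\xi/\gamma_s^2\le192\xi/(\Gamma\varepsilon)$. The total increase is at most $6144B\xi/(\Gamma\varepsilon^2)\le\eta/\Gamma$.

So Step 1 is completed with $\sum_{\ell\in F}1/d_+(\mu_\ell)\le(1+\eta)/\Gamma$, and hence
$$\sum_{\ell\in F}1/\hat d_\ell\le(1+\eta)^2/\Gamma.\tag{14}$$
In particular, Step 2 is passed if $\varepsilon\le\Gamma$. If instead $\Gamma<\varepsilon/8$, then (14) holds for any set that passes Step 2.

*Total cost.* A good stage that reaches Step 3 ends the algorithm. Indeed, $\hat d_\ell\ge\varepsilon/4$ gives $d_+(\hat\mu_\ell)\ge\hat d_\ell-2\xi\ge\hat d_\ell/(1+\eta)$. By (14), the verification cost of all good stages together is at most $(1+\eta)^3\log(1/\delta)/\Gamma$.

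The expected verification cost of bad stages is at most $\sum_i16\cdot2^i\beta_i\log(1/\delta)\le\eta\log(1/\delta)/\Gamma$, since $\Gamma\le B$.

Let $i^*$ be the first stage with $2^{-i^*}\le\Gamma$. A stage $i>i^*$ is reached with probability at most $\beta_{i-1}$. So the remaining costs sum to $O_\theta((\eta\Gamma)^{-c_2})$. Finally, $(1+\eta)^3+\eta\le1+8\eta$. ∎

## E Proof of Theorem 5.5 (Transpositions)

Take a prime $q\in[6N,12N]$. A game is specified by a polynomial $P$ over $\mathbb F_q$ in $N$ variables, of degree at most two in each. Write $\Sigma(P)=\sum_{x\in\{0,1\}^N}P(x)$.

The game starts with the claim $v=0$. In round $i$, MAX chooses a polynomial $f$ of degree at most two with $f(0)+f(1)=v$. Chance then draws a uniform $y_i\in\mathbb F_q$, and the claim becomes $f(y_i)$. After $N$ rounds, the payoff is $\mathbf 1\{v=P(y_1,\dots,y_N)\}$. The vertices $(i,v)$ and $(i,f)$ number $O(Nq^3)=O(N^4)$.

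Call the claim after round $i$ *true* if it equals $\sum_{x\in\{0,1\}^{N-i}}P(y_1,\dots,y_i,x)$. MAX can keep a true claim true. A false claim becomes true with probability at most $2/q$ per round, because distinct quadratics agree at no more than two points. So the value is $1$ if $\Sigma(P)=0$, and at most $1/3$ otherwise.

Let $Y\subset\mathbb F_q^N$ have fewer than $2^N$ points. By counting dimensions, some nonzero multilinear polynomial vanishes on $Y$. It is nonzero at some $x\in\{0,1\}^N$. Multiply it by the multilinear indicator of $x$ and rescale. The result $P_Y$ has degree at most two in each variable, vanishes on $Y$, and has $\Sigma(P_Y)=1$.

Draw $P$ uniformly subject to $\Sigma(P)=0$, or uniformly subject to $\Sigma(P)=1$. A simulator call depends on at most one value of $P$. Translation by $P_Y$ shows that every transcript with fewer than $2^N$ calls has the same probability under both distributions.

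So the probability of stopping after fewer than $2^N$ calls is at most the sum of the two error probabilities, which is at most $\frac12$. The expected number of calls is therefore at least $2^{N-1}$. ∎

## F Proof of Theorem 6.1 (Good Action Identification)

(1) Run Algorithm 2 with confidence $\delta/2$. On 'win', return the child of the root chosen in Step 1. If this child is not good, then $F$ contains a leaf with mean below $\theta$. The Chernoff bound of Appendix D therefore bounds each of the two kinds of error by $\delta/2$. The additional $O(1/\Gamma)$ samples are absorbed in the second term of the bound.

(2) In stage $i$, use Theorem 5.2 and medians to estimate all child values within $2^{-i}$, with total failure probability at most $\delta\,2^{-(c+2)i}$. Return a child whose estimate is at least $\theta+2^{-i}$. Report that there is none if all estimates are below $\theta-2^{-i}$. Otherwise continue.

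A stage without failure never errs, and it stops the algorithm if $2^{-i}<\varepsilon/2$. Stage $i$ costs $(2M)^{O(1)}2^{ci}(i+\log(1/\delta))$. After the first stage with $2^{-i}<\varepsilon/2$, a stage is reached only if the preceding one failed. Summing the expected costs gives the bound. For thresholding, apply the same procedure to the root value. ∎
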